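\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{open}[theorem]{Open Question}

\newcommand{\p}{\mathbf{p}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MACC}{\mathrm{MACC}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{Minimum Envy with Old Endowments:\\ The Optimal Polynomial-Time Additive Error, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Reconstruct and Divide project, $n$ homeowners exchange their old apartments for $n$ new ones, and money may be transferred among them. Owners are quasilinear, and they compare improvements: the value of the new apartment, plus the payment, minus the value of the old apartment. Klein Elmalem, Gonen and Segal-Halevi showed how to choose payments that minimize the maximum envy for a given assignment. They asked whether the best assignment can also be found in polynomial time.

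We show that it cannot, unless P\,=\,NP, and we determine how closely it can be approximated. Suppose the owners' valuations deviate from common reference prices by at most $\delta_M$ on differences between new apartments, and by at most $\delta_O$ on differences between old apartments. Then any welfare-maximizing assignment, with suitable payments, is within an additive error of $\min\{\delta_M,\delta_O\}$ of the minimum envy. Our main result is that, for all positive $\delta_M$ and $\delta_O$, guaranteeing any smaller constant error is NP-hard, even when an envy-free allocation is promised to exist.

We also show that deciding whether an envy-free allocation exists is NP-complete for binary valuations. In contrast, the minimum envy can be computed exactly in polynomial time when valuations are additive over a fixed number of binary apartment characteristics.
\end{abstract}

\section{Introduction}

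When an old residential building is replaced by a new one, its owners must agree on who moves where. An owner who gave up a good apartment expects a good one in return, so owners judge an assignment by how much each of them gains from it. Klein Elmalem, Gonen and Segal-Halevi~\cite{KGS} formalized this as the \emph{Reconstruct and Divide} problem. In their model, an owner envies a neighbor if, by her own valuation, the neighbor's improvement is larger than hers.

Without old apartments this is the classical rent division problem. There, choosing the assignment is easy: an assignment can be made envy-free by payments exactly when it maximizes the sum of values~\cite{Ara,HRS,HS}. With old apartments, an envy-free allocation may fail to exist~\cite{KGS}. Even when one exists, maximizing welfare may miss it.

\begin{example}\label{ex:intro}
Agents $1,2,3$ own the old apartments $o_1,o_2,o_3$. Each new apartment $a_j$ is a rebuilt version of $o_j$, worth $10$ more to everyone:
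\[
\begin{array}{c|ccc|ccc}
 & o_1&o_2&o_3&a_1&a_2&a_3\\\hline
1&1&0&0&11&10&10\\
2&0&1&0&10&11&10\\
3&2&0&0&12&10&10
\end{array}
\]
Giving $a_j$ to agent $j$ is envy-free without payments. The unique welfare-maximizing assignment instead gives $a_3,a_2,a_1$ to agents $1,2,3$. Agent~1 then sees an improvement of $9$ for herself and $10$ for agent~2, while agent~2 sees $10$ for both. Whatever the payments, one of these two agents envies the other by at least $1/2$.
\end{example}

It is therefore natural to look for the assignment and payments that minimize the largest envy. The main result on envy in~\cite{KGS} solves this problem when the assignment is \emph{given}: the answer is the maximum average cost of a cycle in an associated graph. Optimizing over assignments was left open \cite[Open Question~3.8]{KGS}, and is the subject of this paper.

\subsection{Our Results}

We work in the difference model of~\cite{KGS}: utilities are quasilinear, there are as many new apartments as agents, and payments are unrestricted apart from summing to zero. Let $\OPT$ denote the smallest attainable maximum envy.

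In Section~\ref{sec:upper} we define the \emph{disagreements} $\Delta_M$ and $\Delta_O$, which measure how far the agents are from a common valuation of the new and of the old apartments. Each is at most the range of the corresponding values. A short argument shows that every welfare-maximizing assignment, with optimal payments, has maximum envy at most
\[
\OPT+\min\{\Delta_M,\Delta_O\}.
\]

Section~\ref{sec:lower} contains our main result: \emph{unless P\,=\,NP, this additive error is optimal for every pair of positive bounds on $\Delta_M$ and $\Delta_O$} (Theorem~\ref{thm:main}). It follows from a gap theorem. For every integer $k\ge1$, it is NP-hard to distinguish $\OPT=0$ from $\OPT=1$ when new apartments have values in $\{0,1\}$ and old apartments have values in $\{0,1,1+1/k\}$ (Theorem~\ref{thm:gap}). In particular, if all values lie in $[0,1]$, then envy at most $1$ is easy to attain, whereas envy at most $1-n^{-c}$ is NP-hard to attain for every fixed $0<c<1/2$, even if an envy-free allocation exists. The proof is a direct reduction from 3-SAT.

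A simpler reduction shows that deciding whether an envy-free allocation exists is NP-complete when all values are $0$ or $1$ (Theorem~\ref{thm:binary}). This already answers the question of~\cite{KGS} in the negative, unless P\,=\,NP.

In Section~\ref{sec:exact} we consider the valuations proposed in~\cite{KGS} for eliciting preferences, in which an apartment's value is a sum over characteristics such as parking or a balcony. For any fixed number of characteristics, we compute an optimal assignment and payments in strongly polynomial time (Corollary~\ref{cor:char}). The agents may all have different valuations.

\subsection{Related Work}

The closest work is~\cite{KGS}, from which we take the model and the optimal payments for a fixed assignment. That paper extends the envy-graph method of Aragones~\cite{Ara} and Halpern and Shah~\cite{HS}. It also gives two conditions under which a welfare-maximizing assignment can be made envy-free. Our upper bound is a quantitative version of that argument. We know of no earlier hardness or approximation result for minimizing envy over assignments in this model.

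Other problems of envy-freeness with money are hard for different reasons. Choo et al.~\cite{Choo} show that minimizing the total subsidy is NP-hard when houses may outnumber agents, and Dai et al.~\cite{Dai} prove this for binary utilities. Bredereck et al.~\cite{BDIJP} prove hardness when agents receive bundles and have individual budgets. Our instances have no surplus apartments and no budgets. Boehmer and Kreisel~\cite{BK} study initial utilities on which all agents agree, without money. Table~\ref{tab:related} compares these settings.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Reference & Setting & Result\\
\midrule
\cite{Ara,HRS,HS} & Money, no endowments & Welfare maximization permits envy-freeness\\
\cite{Choo,Dai} & Subsidies, surplus houses & Minimum subsidy is NP-hard\\
\cite{BDIJP} & Bundles, individual budgets & Existence of an envy-free outcome is NP-complete\\
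\cite{BK} & Agreed initial utilities, no money & Existence for an analogue of EF1 is NP-complete\\
\cite{KGS} & Money, subjective endowments & Minimum envy for a given assignment\\
This paper & Money, subjective endowments & Optimal additive error over all assignments, unless P\,=\,NP\\
\bottomrule
\end{tabularx}
\caption{Envy with payments or with initial positions.}
\label{tab:related}
\end{table}

Several of our tools have precedents. Our reductions use the old values to control who is compared with whom, which resembles envy-freeness on a social network~\cite{Bey,BKN}. Lemma~\ref{lem:transversal} composes a formula with itself to turn two conflicting choices into four. Kasperski and Zieli\'nski~\cite{KZ} used this idea for min-max shortest paths, and the form we need is in the spirit of the combinatorial gap theorem of Barto and Kozik~\cite{BaKo}; we claim no novelty for that lemma. Enumerating prices in a fixed dimension, as in Section~\ref{sec:exact}, is familiar from the computation of market equilibria~\cite{DK}.

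\section{Preliminaries}

\paragraph{Agents and valuations.}
We follow the notation of~\cite{KGS}. The agents are $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ owns the old apartment $o_i$, and $O=\{o_1,\dots,o_n\}$. There is a set $M$ of $n$ new apartments. Each agent has a valuation $v_i:M\cup O\to\mathbb{Q}_{\ge0}$. An \emph{assignment} $A$ is a bijection giving each agent $i$ an apartment $A_i\in M$. It is \emph{welfare-maximizing} if it maximizes $\sum_i v_i(A_i)$.

\paragraph{Payments and envy.}
An \emph{allocation} is a pair $(A,\p)$, where $p_i\in\mathbb{R}$ is the amount paid to agent $i$. In the eyes of agent $i$, the improvement of agent $j$ is
\[
d_{ij}:=v_i(A_j)-v_i(o_j)+p_j .
\]
The \emph{maximum envy} of the allocation is $\max_{i,j\in N}(d_{ij}-d_{ii})$. It is nonnegative, since $j=i$ is allowed. If it is zero, the allocation is \emph{envy-free} and $A$ is \emph{EF-able}. Subtracting the average payment from every $p_i$ does not affect envy, so we ignore the requirement $\sum_i p_i=0$ when constructing payments.

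Let $\mu(A)$ be the least maximum envy of $(A,\p)$ over all $\p$, and let $\OPT:=\min_A\mu(A)$. The \emph{error} of an allocation is its maximum envy minus $\OPT$.

\paragraph{Envy graphs.}
For distinct agents $i,j$, put
\[
\cost_A(i,j):=v_i(A_j)-v_i(A_i),\qquad \cost_O(i,j):=v_i(o_j)-v_i(o_i).
\]
The \emph{difference graph} $G_{A,O}$ is the complete directed graph on $N$ with arc costs $\cost_{A,O}:=\cost_A-\cost_O$. The cost of a cycle $C$ is the sum of the costs of its $|C|$ arcs. The maximum of $\cost_{A,O}(C)/|C|$ over all directed cycles is denoted $\MACC(G_{A,O})$.

\begin{lemma}[{\cite[Section 3.2]{KGS}}]\label{lem:macc}
For every assignment $A$, we have $\mu(A)=\max\{0,\MACC(G_{A,O})\}$. Payments attaining $\mu(A)$ can be computed in strongly polynomial time.
\end{lemma}

The maximum with $0$ accounts for the terms $j=i$. An assignment minimizing $\MACC(G_{A,O})$ also minimizes $\mu(A)$, so hardness of the second problem implies hardness of the first.

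\section{Approximating the Minimum Envy}\label{sec:upper}

Differences in value on which everyone agrees can be offset by money. We therefore measure only the part of the valuations on which the agents differ.

\begin{definition}
For $S\in\{M,O\}$, the \emph{disagreement} $\Delta_S$ is the least $\Delta\ge0$ for which there are reference prices $m:S\to\mathbb{R}$ satisfying
\[
\bigl|(v_i(a)-v_i(b))-(m(a)-m(b))\bigr|\le\Delta
\qquad\text{for all }i\in N\text{ and }a,b\in S.
\]
\end{definition}

The minimum exists, being the value of a feasible and bounded linear program. If all values on $S$ lie in $[0,\delta]$, then taking $m=0$ gives $\Delta_S\le\delta$.

\begin{lemma}\label{lem:cycles}
For every assignment $A$ and every cycle $C$,
\[
|\cost_A(C)|\le\Delta_M|C|\qquad\text{and}\qquad|\cost_O(C)|\le\Delta_O|C|.
\]
\end{lemma}
\begin{proof}
Let $m$ attain $\Delta_M$. The differences $m(A_j)-m(A_i)$ sum to zero over the arcs $(i,j)$ of $C$. Hence
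\[
\cost_A(C)=\sum_{(i,j)\in C}\bigl[(v_i(A_j)-v_i(A_i))-(m(A_j)-m(A_i))\bigr],
\]
and each term has absolute value at most $\Delta_M$. The proof for $O$ is the same.
\end{proof}

Define
\[
\mu_O:=\max\Bigl\{0,\ \max_C\frac{-\cost_O(C)}{|C|}\Bigr\}.
\]
This would be the minimum envy if all new apartments were identical. We use it to analyze Algorithm~\ref{alg:util}, a rule that was evaluated experimentally in~\cite{KGS}.

\begin{algorithm}[ht]
\caption{Welfare maximization with envy-minimizing payments}\label{alg:util}
\begin{algorithmic}[1]
\State Compute a welfare-maximizing assignment $A$ by maximum-weight perfect matching.
\State Compute payments attaining $\mu(A)$ by Lemma~\ref{lem:macc}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Every welfare-maximizing assignment $A$ satisfies
\[
\mu(A)\le\mu_O\le\min\{\Delta_O,\ \OPT+\Delta_M\}.
\]
Thus Algorithm~\ref{alg:util}, which runs in strongly polynomial time, has error at most $\min\{\Delta_M,\Delta_O\}$.
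\end{theorem}
\begin{proof}
Giving each agent on a cycle $C$ the apartment of her successor changes the welfare by $\cost_A(C)$. So $\cost_A(C)\le0$, and $\cost_{A,O}(C)\le-\cost_O(C)$. By Lemma~\ref{lem:macc}, $\mu(A)\le\mu_O$.

Lemma~\ref{lem:cycles} gives $\mu_O\le\Delta_O$. If $B$ is an optimal assignment, then every cycle satisfies
\[
-\cost_O(C)=\cost_{B,O}(C)-\cost_B(C)\le(\OPT+\Delta_M)|C|.
\]
Hence $\mu_O\le\OPT+\Delta_M$. The error bound follows since $\OPT\ge0$.
\end{proof}

The case $\mu_O=0$ recovers \cite[Proposition~3.2]{KGS}.

\section{Hardness of Minimizing Envy}\label{sec:lower}

In both constructions of this section, new apartments have values $0$ and $1$. An agent \emph{likes} the new apartments that it values at $1$. For $j\ne i$, we say that $i$ \emph{watches} $j$ if $v_i(o_j)=0$. The old apartments of unwatched agents will have high values, which makes their improvements look small.

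\subsection{Binary Valuations}

We begin with a simple reduction that introduces the roles used later.

\begin{theorem}\label{thm:binary}
Deciding whether an EF-able assignment exists is NP-complete, even if all old and new values lie in $\{0,1\}$.
\end{theorem}
\begin{proof}
Membership in NP follows from Lemma~\ref{lem:macc}. We reduce from Independent Set: given a graph $H=(V,E)$ and $\kappa\le|V|$, is there an independent set of size $\kappa$?

Create a \emph{vertex agent} for every vertex, together with $\kappa$ \emph{plain} apartments and $|V|-\kappa$ \emph{premium} apartments. For every ordered pair $(x,y)$ of adjacent vertices, create two \emph{links} $h_{xy}$ and $h'_{xy}$. These two agents are \emph{twins}, with \emph{tail} $x$ and \emph{head} $y$. Add one \emph{private} new apartment for each link. The valuations are as follows.
\begin{itemize}
\item A vertex agent likes exactly the premium apartments. It values its own old apartment at $0$, and watches the links whose tail it is.
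\item A link likes exactly its private apartment and the plain apartments. It values its own old apartment at $1$, and watches its twin and its head.
\end{itemize}
All remaining old values are $1$.

Suppose $X$ is an independent set of size $\kappa$, with indicator function $\chi$. Give the plain apartments to $X$, the premium apartments to $V\setminus X$, and each private apartment to its link. Pay $0$ to vertex agents, and $\chi(y)$ to every link with head $y$. Then $d_{xx}=1-\chi(x)$ for a vertex agent $x$, and $d_{hh}=\chi(y)$ for a link $h$ with head $y$.

If $x$ watches a link $h$ with head $y$, then $d_{xh}=\chi(y)\le1-\chi(x)$ by independence. A link with head $y$ attributes the improvement $\chi(y)$ both to its twin and to $y$. Finally, let $j\neq i$ be unwatched by $i$. Either $j$ is a vertex agent and $p_j=0$, or $j$ is a link and $v_i(A_j)=0$. In both cases $d_{ij}\le0\le d_{ii}$. So the allocation is envy-free.

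Conversely, let $A$ be EF-able. The two-cycle of $G_{A,O}$ through twins $h,h'$ has cost
\begin{equation}\label{eq:twins}
2+\bigl[v_{h'}(A_h)-v_h(A_h)\bigr]+\bigl[v_h(A_{h'})-v_{h'}(A_{h'})\bigr].
\end{equation}
This is at most $0$, so both brackets equal $-1$. Thus every link holds an apartment that it likes and its twin does not, namely its private apartment. The plain apartments therefore go to $\kappa$ vertex agents. If two of them, $x$ and $y$, were adjacent, the cycle $x\to h_{xy}\to y\to h_{yx}\to x$ would have arc costs $0,1,0,1$, contradicting Lemma~\ref{lem:macc}.
\end{proof}

Consequently, no multiplicative approximation of $\OPT$ is possible in polynomial time unless P\,=\,NP. The obstructing cycles in this proof may have average cost only $1/2$, however. To match Theorem~\ref{thm:upper}, we need every assignment in a negative instance to contain a cycle of average cost at least $1$.

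\subsection{Independent Transversals and Four-Cliques}

The stronger reduction starts from graphs in which conflicts come in fours.

\begin{lemma}\label{lem:transversal}
Given a 3-CNF formula $\varphi$, one can construct in polynomial time a graph $H$, with vertices partitioned into groups of nine, such that:
\begin{enumerate}[label=(\alph*)]
\item if $\varphi$ is satisfiable, some independent set contains exactly one vertex of each group;
\item if $\varphi$ is unsatisfiable, every vertex set that meets all groups contains a clique of size four.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $F(1),F(2),F(3)$ for the literals of a clause $F$. Create a group for every quadruple $(F,F_1,F_2,F_3)$ of clauses, with repetitions allowed. It has one vertex for each $(s,t)\in\{1,2,3\}^2$, labeled by the ordered pair of literals $(F(s),F_s(t))$. Two vertices are adjacent if their first literals are complementary or their second literals are complementary.

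(a) Fix a satisfying truth assignment. In each group choose $s$ with $F(s)$ true, and then $t$ with $F_s(t)$ true. The chosen vertices carry only true literals, so no two are adjacent.

(b) Let $X$ meet every group. For a literal $\ell$, let $X_\ell$ be the set of literals $\ell'$ such that $(\ell,\ell')$ labels a vertex of $X$. Call $\ell$ \emph{rich} if $X_\ell$ meets every clause.

Every clause $F$ contains a rich literal. Otherwise, for each $s$ we could choose a clause $F_s$ disjoint from $X_{F(s)}$, and $X$ would miss the group $(F,F_1,F_2,F_3)$.

Since $\varphi$ is unsatisfiable, any set of literals meeting every clause contains a complementary pair. Hence there are rich literals $\ell$ and $\neg\ell$. For the same reason, $X_\ell$ contains a pair $u,\neg u$, and $X_{\neg\ell}$ contains a pair $w,\neg w$. So $X$ has vertices labeled
\[
(\ell,u),\quad(\ell,\neg u),\quad(\neg\ell,w),\quad(\neg\ell,\neg w),
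\]
and these are pairwise adjacent.
\end{proof}

\subsection{The Gap Construction}

Fix an integer $k\ge1$, put $\eps:=1/k$, and let $H$ be the graph of Lemma~\ref{lem:transversal}. We change the previous construction in two ways. First, links are placed on rings, so that in every four-clique two opposite links must hold apartments liked by their tails. Second, we take many copies of the whole structure. Twins can then force at least one copy to be assigned as intended, even when envy arbitrarily close to $1$ is tolerated.

\paragraph{A block.}
A \emph{block} has a \emph{vertex agent} for each vertex of $H$. For each group it has eight \emph{premium} apartments and one \emph{plain} apartment. All of these are called \emph{group apartments}.

For each four-clique of $H$, fix an order $x_1,x_2,x_3,x_4$ of its vertices, and add a \emph{ring} to the block. The ring consists of $4k$ \emph{ring agents} $r_t$ and $4k$ \emph{ring apartments} $b_t$, with indices modulo $4k$. The agents $r_t$ and $r_{t+1}$ are \emph{neighbors}. The apartments $b_t$ and $b_{t+1}$ are \emph{designated} for $r_t$. Four of the ring agents are \emph{links}, each with a tail, a head and a \emph{trigger} apartment:
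\[
\begin{array}{c|ccc}
\text{link}&\text{tail}&\text{head}&\text{trigger}\\\hline
r_0&x_1&x_2&b_0\\
r_k&x_2&x_1&b_k\\
r_{2k}&x_3&x_4&b_{2k+1}\\
r_{3k}&x_4&x_3&b_{3k+1}
\end{array}
\]
A link is \emph{active} if it holds its trigger. The ring is in \emph{state $0$} if every $r_t$ holds $b_t$, and in \emph{state $1$} if every $r_t$ holds $b_{t+1}$. In state $0$ exactly the first two links are active, and in state $1$ exactly the last two.

If every agent of a ring holds a designated apartment, the ring is in one of these two states. Indeed, if some $r_t$ holds $b_{t+1}$, then $r_{t+1}$ must hold $b_{t+2}$, and so on around the ring.

\paragraph{The instance.}
Let $R$ be the number of ring agents in a block. The instance consists of $6R+1$ disjoint copies of the block, so it has equally many agents and new apartments. Groups in different blocks are regarded as different groups. The tail, head and trigger of a link lie in its own block. Copies of the same ring agent in different blocks are \emph{twins}.

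\paragraph{Values of new apartments.}
Agents like the following apartments, and value all other new apartments at $0$.
\begin{itemize}
\item A vertex agent likes the premium apartments of its own group, and the triggers of the links whose tail it is.
\item A ring agent likes its two designated apartments. A link also likes all group apartments in all blocks, except the eight premium apartments of its head's group.
\end{itemize}

\paragraph{Values of old apartments.}
\begin{itemize}
\item A vertex agent values its own old apartment at $0$, and watches the links whose tail it is.
\item A ring agent values its own old apartment at $1$, and watches all its twins. A link also watches its head.
\end{itemize}
All remaining old values are $1+\eps$.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\OPT=0$.
\end{lemma}
\begin{proof}
Let $X$ be the independent set of Lemma~\ref{lem:transversal}(a), with indicator function $\chi$. We use the same allocation inside every block.

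In each group, give the plain apartment to the member of $X$ and the premium apartments to the other members. The clique of a ring contains at most one member of $X$. Put the ring in state $1$ if $x_1\in X$ or $x_2\in X$, and in state $0$ otherwise. Then, for every link with tail $x$ and head $y$,
\begin{equation}\label{eq:exclusive}
\chi(x)+\chi(y)+\mathbf{1}[\text{the link is active}]\le1 .
\end{equation}

Pay $0$ to vertex agents, and to the agents of every ring whose clique misses $X$. In any other ring, exactly one link has its head in $X$. Pay $\max\{0,1-\eps t\}$ to each agent at distance $t$ from that link along the ring. All payments lie in $[0,1]$, twins are paid equally, and the payments of neighbors differ by at most $\eps$. Distinct links of a ring are at distance at least $k$, so a link with head $y$ is paid exactly $\chi(y)$.

The agents' own improvements are
\[
d_{xx}=1-\chi(x)\ \text{ for a vertex agent }x,\qquad d_{rr}=p_r\ \text{ for a ring agent }r.
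\]
All are nonnegative. We check that $d_{ij}\le d_{ii}$ for all $j\ne i$.

\emph{Case 1: $i$ watches $j$.} Here $d_{ij}=v_i(A_j)+p_j$.
\begin{itemize}
\item Let $i$ be a vertex agent, and $j$ a link with tail $i$ and head $y$. The trigger of $j$ is the only apartment of that ring that $i$ likes. By~\eqref{eq:exclusive}, $d_{ij}=\mathbf{1}[j\text{ is active}]+\chi(y)\le d_{ii}$.
\item Let $i$ and $j$ be twins. Then $A_j$ is a ring apartment outside the block of $i$, so $d_{ij}=p_j=p_i=d_{ii}$.
\item Let $i$ be a link with head $j$. Then $i$ likes $A_j$ exactly when $A_j$ is plain, so $d_{ij}=\chi(j)=p_i=d_{ii}$.
\end{itemize}

\emph{Case 2: $i$ does not watch $j$.} Here $d_{ij}=v_i(A_j)+p_j-1-\eps$. This is negative if $v_i(A_j)=0$ or $p_j=0$. We may therefore assume that $j$ is a ring agent and that $i$ likes $A_j$, so that $d_{ij}=p_j-\eps$.
\begin{itemize}
\item If $i$ is a ring agent, then $A_j$ is designated for both $i$ and $j$. They are neighbors, so $d_{ij}\le p_i=d_{ii}$.
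\item If $i$ is a vertex agent outside $X$, then $d_{ij}\le1=d_{ii}$.
\item If $i\in X$, then $A_j$ is the trigger of a link $r$ with tail $i$. We have $r\ne j$, because $i$ watches $r$. Since $A_j$ is designated for both $r$ and $j$, they are neighbors. The head of $r$ is outside $X$, so $p_r=0$ and $p_j\le\eps$. Thus $d_{ij}\le0=d_{ii}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, then $\OPT=1$.
\end{lemma}
\begin{proof}
Every arc satisfies $-\cost_O(i,j)\le v_i(o_i)\le1$. So $\OPT\le\mu_O\le1$ by Theorem~\ref{thm:upper}.

Suppose, for a contradiction, that some assignment $A$ has $\mu(A)<1$. By Lemma~\ref{lem:macc}, every cycle of $G_{A,O}$ has average cost less than $1$. Call a ring agent \emph{misplaced} if it does not hold one of its designated apartments. Call a vertex agent \emph{misplaced} if it holds a ring apartment.

\emph{Step 1: at most three copies of any ring agent are misplaced.}
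Let $h,h'$ be misplaced twins. Their two-cycle has the cost given in~\eqref{eq:twins}. This cost is less than $2$, so one of the brackets is negative. Say that $h$ likes $A_h$ and $h'$ does not. As $h$ is misplaced, $h$ must be a link and $A_h$ a group apartment. Then $h'$ is also a link, and the only group apartments it does not like lie in its own block.

Thus, of any two misplaced twins, one holds an apartment from the block of the other. Each agent holds one apartment, and so accounts for at most one such pair. If $t$ copies of a ring agent are misplaced, it follows that $\binom t2\le t$, and hence $t\le3$.

\emph{Step 2: some block has no misplaced agent.}
By Step~1, at most $3R$ ring agents are misplaced. There are equally many ring agents and ring apartments. So the number of vertex agents holding ring apartments equals the number of ring agents holding group apartments, which is at most $3R$. Altogether at most $6R$ agents are misplaced, and there are $6R+1$ blocks.

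\emph{Step 3: such a block contains a cycle of average cost $1$.}
In this block every ring is in state $0$ or $1$, and every vertex agent holds a group apartment, possibly from another block. Let $X$ be the set of its vertex agents that do not hold a premium apartment of their own group. A group has nine agents and eight premium apartments, so $X$ meets every group of the block.

By Lemma~\ref{lem:transversal}(b), $X$ contains a four-clique. In either state, the ring of this clique has an active link $r$ with tail $x$ and head $y$, and an active link $r'$ with tail $y$ and head $x$, where $x,y\in X$.

The apartment $A_x$ is a group apartment but not a premium apartment of the group of $x$. So $x$ does not like it, while $r'$ does. Likewise, $y$ does not like $A_y$, while $r$ does. Since $r$ is active, both $x$ and $r$ like $A_r$. Therefore
\begin{align*}
\cost_{A,O}(x,r)&=\bigl(v_x(A_r)-v_x(o_r)\bigr)-\bigl(v_x(A_x)-v_x(o_x)\bigr)=(1-0)-(0-0)=1,\\
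\cost_{A,O}(r,y)&=\bigl(v_r(A_y)-v_r(o_y)\bigr)-\bigl(v_r(A_r)-v_r(o_r)\bigr)=(1-0)-(1-1)=1.
\end{align*}
By symmetry, the arcs $(y,r')$ and $(r',x)$ also cost $1$. The cycle $x\to r\to y\to r'\to x$ has average cost $1$, a contradiction.
\end{proof}

The construction takes time polynomial in $k$ and the size of $\varphi$. Since 3-SAT is NP-hard, the two lemmas give the following.

\begin{theorem}\label{thm:gap}
For every integer $k\ge1$, it is NP-hard to distinguish $\OPT=0$ from $\OPT=1$, on instances with new values in $\{0,1\}$ and old values in $\{0,1,1+1/k\}$.
\end{theorem}

\subsection{The Approximation Threshold}

\begin{theorem}\label{thm:main}
Fix $\delta_M,\delta_O>0$. Algorithm~\ref{alg:util} has error at most $\min\{\delta_M,\delta_O\}$ on all instances with $\Delta_M\le\delta_M$ and $\Delta_O\le\delta_O$.

Conversely, consider only the instances that have new values in $[0,\delta_M]$, have old values in $[0,\delta_O]$, and admit an envy-free allocation. Unless P\,=\,NP, no polynomial-time algorithm guarantees any of the following on these instances:
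\begin{enumerate}[label=(\alph*)]
\item error at most $\gamma$, for a constant $\gamma<\min\{\delta_M,\delta_O\}$;
\item error strictly less than $\delta_M$, when $\delta_M$ is rational and $\delta_M<\delta_O$;
\item error at most $1-n^{-c}$, for a constant $0<c<1/2$, when $\delta_M=\delta_O=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}.

For the converse, multiply all values in the gap construction by a rational $\lambda>0$ with $\lambda\le\delta_M$ and $\lambda(1+1/k)\le\delta_O$. The values then lie in the required ranges. We have $\OPT=0$ if $\varphi$ is satisfiable, and $\OPT=\lambda$ otherwise. An algorithm whose error is below $\lambda$ whenever $\OPT=0$ would therefore decide 3-SAT: run it within its time bound, and accept exactly if it returns an allocation with maximum envy below $\lambda$. It remains to choose $\lambda$ and $k$.

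For (a), take a positive rational $\lambda$ with $\gamma<\lambda<\min\{\delta_M,\delta_O\}$. For (b), take $\lambda=\delta_M$. In both cases $\lambda<\delta_O$, so a sufficiently large constant $k$ works.

For (c), take $\lambda=k/(k+1)$. Let $L$ be the number of agents in the construction for $k=1$; it is polynomial in the size of $\varphi$. Since $R$ is proportional to $k$, for general $k$ we have
\[
n=(6R+1)(|V(H)|+R)\le Lk^2 .
\]
Choose $k=L^{\lceil c/(1-2c)\rceil}$, which is still polynomial. Then $n^c\le L^ck^{2c}\le k$, and so $1-n^{-c}\le1-1/k<\lambda$.
\end{proof}

Part (b) excludes even an improvement that vanishes with the size of the input. When $\delta_O\le\delta_M$, we have not excluded all such improvements.

\begin{open}
Suppose all values lie in $[0,1]$ and an envy-free allocation exists. Can an allocation with maximum envy strictly less than $1$ be found in polynomial time?
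\end{open}

\section{Minimizing Envy with Few Characteristics}\label{sec:exact}

The hard instances above contain many kinds of apartments. We now show that the problem can be solved exactly when there are few essentially different ways to replace an old apartment by a new one.

\subsection{Upgrade Types and Menus}

An \emph{upgrade} is a pair $(a,o)\in M\times O$. Its \emph{type} is the function $s:N\to\mathbb{Q}$ given by
\[
s(i):=\bigl(v_i(a)-v_i(o)\bigr)-\bigl(v_1(a)-v_1(o)\bigr).
\]
Two upgrades have the same type exactly when all agents agree on the difference between their values. Let $\tau\le n^2$ be the number of types.

For an allocation $(A,\p)$, let $s_j$ be the type of $(A_j,o_j)$, and put $y_j:=p_j+v_1(A_j)-v_1(o_j)$. Then
\begin{equation}\label{eq:types}
d_{ij}=s_j(i)+y_j .
\end{equation}

\begin{definition}
A \emph{menu} is a triple $(S,q,z)$, where $S$ is a nonempty set of types, $q\in\mathbb{R}^S$ and $z\ge0$. An assignment \emph{fits} the menu if, for every agent $i$, we have $s_i\in S$ and
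\begin{equation}\label{eq:fit}
\bigl(s(i)+q_s\bigr)-\bigl(s_i(i)+q_{s_i}\bigr)\le z\qquad\text{for all }s\in S.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:menu}
\begin{enumerate}[label=(\alph*)]
\item If $A$ fits $(S,q,z)$, then $\mu(A)\le z$.
\item Every assignment $A$ fits some menu $(S,q,\mu(A))$ with $S=\{s_1,\dots,s_n\}$.
\item Given a menu, one bipartite matching computation finds an assignment that fits it, or shows that none does.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose the payments so that $y_j=q_{s_j}$, and apply \eqref{eq:types} and~\eqref{eq:fit}.

(b) Take payments attaining $\mu(A)$, and let $q_s:=\max\{y_j:s_j=s\}$. Given $i\in N$ and $s\in S$, choose $j$ attaining this maximum. Since $q_{s_i}\ge y_i$, the left side of~\eqref{eq:fit} is at most $d_{ij}-d_{ii}\le\mu(A)$.

(c) For a fixed menu, the condition on agent $i$ depends only on $A_i$. Join each agent to the apartments that satisfy its condition. The fitting assignments are the perfect matchings of this graph.
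\end{proof}

\begin{theorem}\label{thm:exact}
An allocation with maximum envy $\OPT$ can be computed with $n^{O(\tau)}$ arithmetic operations. For fixed $\tau$, the algorithm is strongly polynomial.
\end{theorem}
\begin{proof}
For every nonempty set $S$ of types, fix $s^\circ\in S$ and set $q_{s^\circ}=0$. This leaves $|S|$ unknowns, including $z$. Consider the equations
\begin{equation}\label{eq:tight}
z=0,\qquad \bigl(s(i)+q_s\bigr)-\bigl(s'(i)+q_{s'}\bigr)=z\quad(i\in N,\ s,s'\in S,\ s\ne s').
\end{equation}
For every choice of $|S|$ equations that has a unique solution $(q,z)$, with $z\ge0$, test the menu $(S,q,z)$ by Lemma~\ref{lem:menu}(c). Among the assignments found, return one whose menu has the least $z$, with the payments of Lemma~\ref{lem:macc}.

At most $2^\tau(n\tau^2+1)^\tau=n^{O(\tau)}$ menus are tested. Each requires one matching computation and the solution of one linear system whose matrix has entries in $\{0,\pm1\}$. This gives the running time.

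By Lemma~\ref{lem:menu}(a), it remains to show that some tested menu with $z=\OPT$ has a fitting assignment. Let $A^*$ be optimal, and let $S$ be the set of types it uses. Let $P$ be the polyhedron of pairs $(q,z)$, with $q_{s^\circ}=0$ and $z\ge0$, such that $A^*$ fits $(S,q,z)$. Adding a constant to all entries of $q$ preserves~\eqref{eq:fit}. So, by Lemma~\ref{lem:menu}(a) and (b), the minimum of $z$ over $P$ is $\OPT$.

Every type in $S$ is used by some agent. Hence, for fixed $z$, the inequalities~\eqref{eq:fit} bound every difference $q_s-q_{s'}$ from above. The face of $P$ on which $z=\OPT$ is thus nonempty and bounded, and contains a vertex of $P$. This vertex is the unique solution of $|S|$ tight constraints, all of which appear in~\eqref{eq:tight}. Its menu is therefore tested.
\end{proof}

\subsection{Additive Characteristics}

Let $T$ be a set of characteristics, and let $\beta_{t,a}\in\{0,1\}$ indicate whether apartment $a\in M\cup O$ has characteristic $t$. Consider valuations of the form
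\begin{equation}\label{eq:char}
v_i(a)=\phi_a+\sum_{t\in T}\alpha_{i,t}\,\beta_{t,a}.
\end{equation}
Here $\alpha_{i,t}$ is the value of characteristic $t$ to agent $i$, and $\phi_a$ is an arbitrary base price common to all agents. The additive model of~\cite{KGS} is the case $\phi=0$.

\begin{corollary}\label{cor:char}
For valuations of the form~\eqref{eq:char} with $|T|$ fixed, an assignment and payments minimizing the maximum envy can be computed in strongly polynomial time.
\end{corollary}
\begin{proof}
The base prices cancel in the definition of a type. So the type of $(a,o)$ is determined by the vector $(\beta_{t,a}-\beta_{t,o})_{t\in T}\in\{-1,0,1\}^T$. Hence $\tau\le3^{|T|}$, and Theorem~\ref{thm:exact} applies.
\end{proof}

Some restriction on $|T|$ is needed unless P\,=\,NP, since one characteristic per apartment can express any instance. It is also not enough to restrict the new building alone. Say that two apartments are of the same \emph{kind} if each agent values them equally.

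\begin{proposition}
Deciding whether an EF-able assignment exists is NP-complete even with at most four kinds of new apartments and all values in $\{0,1,2\}$.
\end{proposition}
\begin{proof}
Modify the construction of Theorem~\ref{thm:binary}. Let each unprimed link like the private apartments of all unprimed links, and each primed link like those of all primed links. There are now at most four kinds of new apartments. Also raise $v_i(o_j)$ to $2$ whenever $j\ne i$ is unwatched by $i$.

Given an independent set of size $\kappa$, use the same allocation as before. Own improvements and comparisons with watched agents are unchanged. For an unwatched agent $j$ we have $d_{ij}\le1-2+1=0$. So the allocation is envy-free.

Conversely, in an EF-able assignment, \eqref{eq:twins} forces each link to hold a private apartment that it likes. The plain apartments go to vertex agents, and the same four-cycle shows that these agents form an independent set.
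\end{proof}

\section{Conclusions and Future Work}

We determined the best additive error that polynomial-time algorithms can guarantee for envy in the difference model, assuming P\,$\ne$\,NP. It is the smaller of the bounds on the disagreement over the new and over the old apartments, and welfare maximization attains it. A welfare-maximizing assignment also minimizes disproportionality, with different payments~\cite{KGS}. One matching computation therefore supplies the assignment for both objectives.

Better worst-case guarantees require further structure, and a fixed number of additive characteristics is enough for an exact solution. The exponent of our algorithm grows quickly with $|T|$, so it would be useful to know whether the problem is fixed-parameter tractable in $|T|$. We also leave open the complexity for a fixed number of multiplicative characteristics with arbitrary base prices. Our results do not address the ratio model of~\cite{KGS}.

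\end{document}
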